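# A Semidefinite Optimization Approach to Sums of Quadratic Ratios with Few Independent Denominators and Few Independent Active Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum of $p$ ratios of quadratic functions of $n$ variables under $m$ quadratic constraints, one of which is strictly convex. The feasible set is nonempty and the denominators are positive on it. Suppose that the denominators span a space of dimension $k$, and that the constraints active at any one global minimizer span a space of dimension at most $\ell$. We construct a semidefinite optimization problem of size $(m+n+p)^{O(k+\ell)}$ whose optimal value is exactly the global minimum. No genericity or constraint qualification is needed. For rational data and fixed $k$ and $\ell$, a second semidefinite problem, strictly feasible together with its dual, gives a point within $\varepsilon$ of a global minimizer in time polynomial in the input length and $\log(1/\varepsilon)$. The numbers of ratios and constraints are unrestricted. Salahi and Fallahi treated the case $p=m=1$.

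**Keywords:** Quadratic fractional optimization, Sum of ratios, Semidefinite optimization, Global optimization.

**2020 Mathematics subject classification:** 90C32, 90C26, 90C22, 90C23.

## 1. Introduction

Ratios of quadratic functions appear whenever a residual is measured against a variance that depends on the unknowns. The standard example is Total Least Squares (TLS), whose objective is $\|Ax-b\|^2/(1+\|x\|^2)$. If each observation has its own noise levels $\alpha_j,\beta_j>0$ and a Tikhonov term is added, one has to solve

$$\min_{\|x\|^2\le R}\quad \sum_j\frac{(a_j^Tx-b_j)^2}{\alpha_j+\beta_j\|x\|^2}+\|Lx\|^2. \tag{1.1}$$

Here the number of ratios grows with the number of observations. Prior information on $x$ may add many constraints as well.

For one ratio over one ellipsoid, Beck and Teboulle [3] and Salahi and Fallahi [20] proved, under different assumptions, that semidefinite optimization (SDO) relaxation finds a global minimizer. The latter authors asked whether their assumptions can be weakened. Nguyen, Sheu and Xia [18] treated one arbitrary quadratic inequality and, under further conditions, a two-sided one. Kılınç-Karzan and Wang [16] treated one ratio over a domain whose semidefinite cone is generated by rank one matrices. For quadratic objectives, exactness survives the removal of non-intersecting ellipsoidal hollows [22]. Intersecting constraints are harder. Already for a quadratic function over two ellipsoids, the Celis–Dennis–Tapia (CDT) problem, the usual relaxation has a gap, and a convex reformulation is recorded as unknown in [7, 21].

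Methods of real algebraic geometry run in polynomial time for a fixed number of quadratic functions [4, 11], even when their coefficients depend polynomially on a fixed number of further variables [1]. They do not provide an SDO formulation. Relaxations that use optimality conditions [8, 17, 19] are exact at some finite order under additional hypotheses. However, the general bounds on that order [14, 17] do not give a size polynomial in $n$.

This paper deals with the problem

$$v=\min\ \sum_{j=1}^p\frac{f_j(x)}{g_j(x)}\qquad\text{subject to}\qquad c_i(x)\le0,\quad i=1,\dots,m, \tag{P}$$

where $f_j,g_j,c_i$ are real polynomials of degree at most two on $\mathbb R^n$. We assume throughout:

**(A1)** The function $c_1$ is strictly convex, the feasible set $F$ is nonempty, and every $g_j$ is positive on $F$.

**(A2)** The polynomials $g_1,\dots,g_p$ span a space of dimension $k$.

**(A3)** The set of global minimizers has a connected component $F^*$ such that, for each $x\in F^*$, the polynomials $c_i$ with $c_i(x)=0$ span a space of dimension at most $\ell$. Here $\ell\le m$ is given.

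The numerators are arbitrary. Assumption (A3) always holds with $\ell=m$. For any number of constraints, it holds if they all lie in a space of dimension $\ell$, or if no feasible point has more than $\ell$ active constraints. It also holds if just one isolated global minimizer has at most $\ell$ active constraints. Problem (1.1) has $k\le2$ and $\ell=1$, and so does the sum of two Rayleigh quotients on a sphere [23]. The CDT problem has $k=1$ and $\ell=2$.

Theorem 3.2 expresses $v$ as the value of an explicit SDO problem of size $(m+n+p)^{O(k+\ell)}$. For rational data and fixed $k,\ell$, Theorem 3.3 extends both conclusions of [20] to (P): strict feasibility of a primal-dual pair, and approximation of a global minimizer in polynomial time. In both theorems $p$ and $m$ are part of the input.

Several ingredients come from earlier work. Sums of squares modulo optimality conditions, and square roots in quotient rings, are used in [8, 14, 19]. For generic quadratic critical point systems, a regularity bound independent of $n$ appears in [9]. Deformation to a system with finitely many critical points is a standard device [11, 15], and active sets are enumerated in [5]. The Koszul complex argument and the staircase weights below come from the theory of resultants [10]. Our contribution is to obtain from these tools semidefinite certificates of polynomial size that cover degenerate data and arbitrarily many ratios and constraints.

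Section 2 homogenizes (P) and studies the stationary points of a perturbation. Section 3 gives the two SDO problems.

## 2. Homogenization

Renumber the ratios so that $g_1,\dots,g_k$ is a basis of the span of the denominators, and write $g_j=\sum_{l=1}^k a_{jl}g_l$. As in the Charnes–Cooper transformation, put $w=(w_0,\dots,w_n)=(z,y)$, and let $\hat f(w)=z^2f(y/z)$ be the quadratic form associated with $f$. Introduce $u\in\mathbb R^k$ and set $\bar g_j(u)=\sum_l a_{jl}u_l^2$. Define

$$Q_0=u_1^2\sum_{j=1}^p\hat f_j(w)\prod_{j'\ne j}\bar g_{j'}(u),\qquad Q_1=\hat g_1(w)\prod_{j=1}^p\bar g_j(u).$$

Let $\kappa=m+k+2$ and $\mathcal C=\{2,\dots,\kappa-1\}$. Let $Q_i$, $i\in\mathcal C$, be the $m+k$ forms

$$\|u\|^{2p}\hat c_j(w)\quad(1\le j\le m),\qquad \|u\|^{2p-2}\big(u_l^2\hat g_{l+1}(w)-u_{l+1}^2\hat g_l(w)\big)\quad(1\le l\le k),$$

where $l+1$ is read cyclically. Every $Q_i$ has degree $2p$ in $u$ and degree two in $w$. Problem (P) is equivalent to

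$$\min\ Q_0/Q_1\qquad\text{subject to}\qquad Q_i\le0\ \ (i\in\mathcal C),\qquad \|u\|=\|w\|=1. \tag{2.1}$$

Indeed, at a feasible point of (2.1), strict convexity of $c_1$ gives $z\neq0$, so $x=y/z\in F$. The cyclic inequalities then say that the numbers $u_l^2/g_l(x)$ are all equal. Hence $Q_1>0$ and $Q_0/Q_1=\sum_jf_j(x)/g_j(x)$. Conversely, every $x\in F$ arises in this way.

We now perturb (2.1). For $0\le i<\kappa$, put

$$\tau=\big(3\kappa k(n+1)\big)^2,\qquad B_i=\sum_{l=1}^k\sum_{j=0}^n\tau^{\,il+lj+ij}u_l^{2p}w_j^2,\qquad Q_i^t=Q_i-t^{\kappa-i}B_i.$$

Let $s=k+\ell$, and let $\mathcal I$ be the family of subsets of $\mathcal C$ with at most $s$ elements. For $I\in\mathcal I$, introduce multipliers $\lambda_i$, $i\in\{0,1\}\cup I$, and write $\xi=(\lambda,u,w)$. Consider the Lagrangian

$$\Lambda_t=\sum_{i\in\{0,1\}\cup I}\lambda_it^iQ_i^t$$

and the equations

$$\frac{\partial\Lambda_t}{\partial w_j}=0\ \ (0\le j\le n),\qquad \frac{\partial\Lambda_t}{\partial u_l}=0\ \ (2\le l\le k),\qquad \frac{\partial\Lambda_t}{\partial\lambda_i}=0\ \ (i\in I). \tag{2.2}$$

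They define a subscheme $Z_I(t)$ of the complex variety $Y=\mathbb P^{|I|+1}\times\mathbb P^{k-1}\times\mathbb P^n$. Their number is $n+k+|I|=\dim Y$. We define $Z_I(\infty)$ in the same way from

$$\Lambda_\infty=\sum_i\lambda_iB_i=-\lim_{t\to\infty}t^{-\kappa}\Lambda_t.$$

Real points of $Y$ are always represented with $\|\lambda\|=\|u\|=\|w\|=1$.

The first lemma links these systems to the global minimum.

**Lemma 2.1.** *There are $I\in\mathcal I$, a sequence $t_j\downarrow0$ and real points $\xi_j\in Z_I(t_j)$ such that $Q_i^{t_j}(\xi_j)\le0$ for all $i\in\mathcal C$, and the $(u,w)$-parts of $\xi_j$ converge to an optimal solution of (2.1).*

*Proof.* The optimal set of (P) is compact and semialgebraic, so it has finitely many components. Let $K$ be the set of feasible points of (2.1) with $y/z\in F^*$. In the product of the two spheres, $K$ has a compact neighborhood $\mathcal N$ that contains no other optimal points and on which $Q_1>0$.

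For small $t>0$, minimize $Q_0^t/Q_1^t$ over the points of $\mathcal N$ with $Q_i^t\le0$ for all $i\in\mathcal C$. This set contains $K$, because $B_i>0$. Hence all cluster points of the minimizers as $t\downarrow0$ lie in $K$. Choose a convergent sequence of minimizers with a constant active set $I$. The constraints $Q_i$, $i\in I$, are active at the limit.

These forms are linearly independent. A relation $\sum_{i\in I}\mu_iQ_i=0$ would give $\sum_{i\in I}\mu_it^{\kappa-i}B_i=0$ along the sequence. The exponents are distinct and each $B_i$ stays between positive constants, so $\mu=0$. Now (A3) gives $|I|\le\ell+k$.

Eventually the minimizers are interior to $\mathcal N$. By homogeneity they are local minimizers of $Q_0^t/Q_1^t$ on $\{Q_i^t=0,\ i\in I\}\subset\mathbb R^k\times\mathbb R^{n+1}$. By the Fritz John conditions, the gradients of $Q_i^t$, $i\in\{0,1\}\cup I$, are linearly dependent there. This supplies $\lambda\ne0$ satisfying (2.2). □

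Fix $I\in\mathcal I$; we often omit it from the notation. For $e\in\mathbb N^3$, let $P_e$ be the space of forms of multidegree $e$ in $(\lambda,u,w)$. Let $J_e(t)\subset P_e$ be the part of multidegree $e$ of the ideal generated by (2.2). Put

$$E=n+k+s,\qquad d_0=\big(E,\ 2pE,\ 2(k+s)-1\big),\qquad d=d_0+(0,p,1),$$

and let $\nu$ be the largest value of $\dim P_{3d}$ over $I\in\mathcal I$. The degree in $w$ depends only on $k$ and $\ell$. Counting monomials gives

$$\nu\le(3E+1)^{s+1}(6pE+3p+1)^{k-1}(n+1)^{6(k+s)}=(m+n+p)^{O(k+\ell)}. \tag{2.3}$$

The next lemma shows that this low degree in $w$ is sufficient.

**Lemma 2.2.** *Let $t\in\mathbb C\cup\{\infty\}$, and suppose that $Z=Z_I(t)$ is finite. If $e\ge d_0$ componentwise, restriction gives an isomorphism*

$$R_e:=P_e/J_e(t)\ \longrightarrow\ H^0(Z,\mathcal O_Z(e)).$$

*The dimension $D$ of this space is independent of such $e$ and $t$, and $D\le\nu$.*

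*Proof.* The variety $Y$ is smooth, and the $\dim Y$ equations (2.2) have finitely many zeros. Hence their Koszul complex resolves $\mathcal O_Z$.

The sum of their multidegrees is at most $(E,\,2pE,\,n+2(k+s)-1)$. After twisting by $\mathcal O(e)$, every term of the complex is therefore a sum of line bundles $\mathcal O(e_1,e_2,e_3)$ with $e_1,e_2\ge0$ and $e_3\ge-n$. The bundle $\mathcal O_{\mathbb P^a}(b)$ has no higher cohomology for $b\ge-a$ [13, Theorem III.5.1]. By the Künneth formula, neither do these terms. Thus taking global sections preserves exactness, which proves the isomorphism.

The dimension $D$ is the length of $Z$, so it does not depend on $e$. It is also the alternating sum of the dimensions of the spaces of sections of the Koszul terms, so it does not depend on $t$. □

Thus $R_e$ is a free module of rank one over $\mathcal A=H^0(Z,\mathcal O_Z)$. If $b\in P_{2d}$ has no zero on $Z$, multiplication by $b$ is a bijection $R_e\to R_{e+2d}$. The elements $q/b\in\mathcal A$, $q\in P_{2d}$, act on $R_e$ by commuting operators, whose joint eigenvalues are their values at the points of $Z$. These values determine the point, because $P_{2d}$ embeds $Y$ in a projective space. For real $t$, everything is defined over $\mathbb R$.

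Call $b=\sum_\alpha b_\alpha\xi^{2\alpha}$ *diagonal* if $\xi^\alpha$ runs over the monomials of $P_d$ and all $b_\alpha>0$. Every finite subset of $Y$ is avoided by the zeros of some diagonal form. To see this, take the $b_\alpha$ to be consecutive powers $1,a,a^2,\dots$ of a positive integer $a$. Each point excludes fewer than $\nu$ values of $a$.

**Lemma 2.3.** *There are a diagonal form $b$ and a nonzero polynomial $\Delta(t)$ such that, whenever $\Delta(t)\ne0$, the set $Z_I(t)$ is finite and $b$ has no zero on it. For rational data and fixed $k,\ell$, both can be chosen rational, with degrees and bit sizes polynomial in the input length.*

*Proof.* A form with positive degree in each block has a zero on every closed subvariety of $Y$ of positive dimension. To prove that $Z_I(\infty)$ is finite, it therefore suffices to show that $\lambda_1B_1$ has no zero on it.

Suppose that $\xi$ is such a zero. For $a=(i,l,j)$, put

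$$\omega(a)=il+lj+ij,\qquad V_a=\tau^{\omega(a)}\lambda_iu_l^{2p}w_j^2.$$

The equations in $w$ show that the $V_a$ sum to zero on each slice $j=\mathrm{const}$, so their total is zero. The other equations and $\lambda_1B_1=0$ give the same conclusion for the slices with a fixed $l\ne1$ or a fixed $i\ne0$. Since the total is zero, it holds for all slices.

Let $V=\max_a|V_a|>0$, and call $a$ *large* if $|V_a|>V/\sqrt\tau$. If $a,a'$ are incomparable in the componentwise order, then

$$\omega(a\vee a')+\omega(a\wedge a')\ge\omega(a)+\omega(a')+1.$$

Hence $V^2\ge|V_{a\vee a'}V_{a\wedge a'}|\ge\tau|V_aV_{a'}|$, and $a,a'$ cannot both be large. So the large indices form a chain.

Every tail of this chain is its intersection with a union of parallel slices. There are at most $\kappa k(n+1)=\sqrt\tau/3$ indices in all, so the sum of the $V_a$ over a tail has modulus at most $V/3$. Every large term is a difference of two tail sums, one possibly empty. This gives $V\le2V/3$, a contradiction.

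By Lemma 2.2, $Z_I(\infty)$ has at most $\nu$ points. Choose a diagonal $b$ without zeros there, using an integer base at most $\nu^2$. Then $bP_d+J_{3d}(\infty)=P_{3d}$, so the matrix expressing this sum has a nonzero maximal minor. Let $\Delta(t)$ be the same minor for the equations (2.2). It is nonzero, because their coefficients of $t^\kappa$ are the negatives of the equations at $\infty$.

If $\Delta(t)\ne0$, then $bP_d+J_{3d}(t)=P_{3d}$. So $b$ has no zero on $Z_I(t)$, which is therefore finite. The size bound holds because $\Delta$ is a determinant of order at most $\nu$ whose entries have degree at most $\kappa$ and polynomial bit size. □

## 3. SDO Relaxation

Put

$$W=\|\lambda\|^{2E}\|u\|^{4pE}\|w\|^{4(k+s)-2}=\sum_\alpha W_\alpha\xi^{2\alpha},$$

where $\xi^\alpha$ runs over the monomials of $P_{d_0}$ and $W_\alpha\ge1$. Let $\psi_1,\psi_2,\dots$ be all products of multidegree $d$ of a monomial and a left-hand side in (2.2). Define

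$$\Psi_{I,t}=\sum_j\psi_j^2.$$

This form vanishes on $Z_I(t)$, and $J_{2d}(t)=\sum_jP_d\,\psi_j$.

Both theorems use the following construction. Let $t$ be real, let $Z=Z_I(t)$ be finite, and let $b$ be a diagonal form without zeros on $Z$. For $q\in P_{2d}$ and $e\in\{d_0,d\}$, Lemma 2.2 provides a linear map $T_q:P_e\to P_e$ with

$$b\,T_qa-qa\in J_{e+2d}(t)\qquad(a\in P_e). \tag{3.1}$$

It induces multiplication by $q/b$ on $R_e$. Take a real form $\phi\in P_{2d}$ and, for $i\in\mathcal C$, real forms $G_i\in P_{(0,2p,2)}$ and real univariate polynomials $S_i$. Set

$$\theta=\frac\phi b,\qquad \theta'=\theta+\sum_{i\in\mathcal C}S_i(\theta)^2\,\frac{WG_i}{b},\qquad T'=T_\phi+\sum_{i\in\mathcal C}S_i(T_\phi)^2\,T_{WG_i}.$$

**Lemma 3.1.** *Suppose that $\theta'$ takes no value in $(-\infty,0]$ on $Z$. Let $\chi$ be its characteristic polynomial on $R_d$, and put*

$$S_0(X)=\frac1{2\pi\sqrt{-1}}\oint\sqrt\zeta\ \frac{\chi(\zeta)-\chi(X)}{(\zeta-X)\chi(\zeta)}\,d\zeta, \tag{3.2}$$

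*where the contour surrounds the roots of $\chi$ in $\mathbb C\setminus(-\infty,0]$ and the square root is the principal one. Define*

$$\sigma_0=\sum_\alpha b_\alpha\big(S_0(T')\xi^\alpha\big)^2,\qquad \sigma_i=\sum_\alpha W_\alpha\big(S_i(T_\phi)\xi^\alpha\big)^2\quad(i\in\mathcal C).$$

*These are sums of squares of real forms, and there are real $r_j\in P_d$ with*

$$\phi+\sum_{i\in\mathcal C}\sigma_iG_i=\sigma_0+\sum_jr_j\psi_j. \tag{3.3}$$

*Proof.* Formula (3.2) gives the Hermite interpolant, of degree less than $D$, of the square root at the roots of $\chi$. It is real by conjugation symmetry, and $\chi$ divides $S_0^2-X$. By the Cayley–Hamilton theorem, $S_0(\theta')^2=\theta'$ in $\mathcal A$. On the scheme $Z$ we thus have $\sigma_0=\theta'b$ and $\sigma_i=S_i(\theta)^2W$. So $\phi+\sum_i\sigma_iG_i-\sigma_0$ restricts to zero, and it lies in $J_{2d}(t)$ by Lemma 2.2. □

Now regard $t$ as a variable and let $M=4\kappa\nu^3$. Let $\Sigma_e$ be the cone of sums of squares of real polynomials that have multidegree $e$ in $\xi$ and degree at most $2M$ in $t$. Consider

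$$\begin{aligned}\sup\quad&\gamma\\ &\Psi_{I,t}+t^{2M}W(Q_0-\gamma Q_1)+\sum_{i\in\mathcal C}\sigma_{I,i}Q_i^t\equiv\sigma_{I,0}\pmod{t^{2M+1}},\\ &\sigma_{I,0}\in\Sigma_d,\qquad\sigma_{I,i}\in\Sigma_{d_0}\qquad(I\in\mathcal I,\ i\in\mathcal C).\end{aligned} \tag{3.4}$$

Writing the sums of squares with Gram matrices and comparing coefficients turns (3.4) into an SDO problem. It has at most $\kappa^{s+1}$ blocks, each of order at most $(2M+1)\nu$. Its data are polynomials of degree at most two in the coefficients of the $Q_i$. Our first theorem says that it is exact.

**Theorem 3.2.** *For all real data satisfying (A1)–(A3), the SDO problem (3.4), which has size $(m+n+p)^{O(k+\ell)}$, has optimal value $v$. More precisely, every $\gamma<v$ is feasible and no $\gamma>v$ is feasible.*

*Proof.* Let $\gamma$ be feasible. Evaluate the congruence at the points of Lemma 2.1. There $\Psi_{I,t}=0$, $W=1$ and $Q_i^t\le0$. The points are bounded, so $Q_0-\gamma Q_1\ge-O(t)$ along the sequence. In the limit, $\gamma\le v$.

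Conversely, fix $\gamma<v$ and $I\in\mathcal I$, and put $\Phi=W(Q_0-\gamma Q_1)$.

*Limit points.* Let $\Gamma\subset Y$ be the set of limits of points of $Z_I(t)$ as the complex number $t\ne0$ tends to zero. By Lemma 2.3, the constructible set

$$\{(t,\xi):\ t\Delta(t)\neq0,\ \xi\in Z_I(t)\}$$

has dimension at most one. Its closure adds only finitely many points, so $\Gamma$ is finite. The set $\Gamma$ is invariant under conjugation. Since $Y$ is compact, every neighborhood of $\Gamma$ contains $Z_I(t)$ for all small $t\ne0$.

Choose a diagonal $b$ without zeros on $\Gamma$. At each real point of $\Gamma$ whose $(u,w)$-part is feasible for (2.1), we have $\Phi>0$. Choose $U\in P_{2d}$ with a positive definite Gram matrix, so small that $\phi=\Phi-U$ is still positive at these points. By avoiding finitely many proper affine subspaces in the choice of $U$, we also make $\theta=\phi/b$ injective on $\Gamma$. In particular, $\theta$ is nonreal at the nonreal points of $\Gamma$.

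One set of monomials is a basis of $R_d$ for all but finitely many $t$. Hence the characteristic polynomial of $\theta$ on $R_d$ has coefficients rational in $t$. Its roots stay bounded as $t\to0$, so these coefficients are holomorphic at zero. Its limit vanishes on $\theta(\Gamma)$, and therefore $|\Gamma|\le D\le\nu$.

*The square root.* Assign to each infeasible real point of $\Gamma$ an index $i\in\mathcal C$ with $Q_i>0$ there. By interpolation, choose real polynomials $S_i$ of degree less than $\nu$ such that $S_i(\theta)$ equals a large constant at the points assigned to $i$ and vanishes on the rest of $\Gamma$.

Take $G_i=Q_i^t$. At $t=0$, the function $\theta'$ is positive at the real points of $\Gamma$ and nonreal at the others. For small complex $t\ne0$, its values on $Z_I(t)$ therefore lie in a fixed compact subset of $\mathbb C\setminus(-\infty,0]$. As before, its characteristic polynomial is holomorphic at $t=0$. We may use a fixed contour in (3.2), so the coefficients of $S_0$ are holomorphic at zero too. Lemma 3.1 applies for all small real $t\neq0$.

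*Orders of the poles.* The linear systems (3.1) for $T_q$ and (3.3) for the $r_j$ have at most $\nu$ equations. Their coefficient matrices have degree at most $\kappa$ in $t$. Solve each by Cramer's rule, using a largest minor that is not identically zero. Such a minor vanishes at zero to order at most $\kappa\nu$, so solving raises the pole order by at most $\kappa\nu$.

Thus the maps $T_q$ have poles of order at most $\kappa\nu$, and $T'$ has a pole of order at most $(2\nu-1)\kappa\nu$. The forms that are squared in $\sigma_0$ and the $\sigma_i$ have poles of order at most

$$(\nu-1)(2\nu-1)\kappa\nu\le2\kappa\nu^3-\kappa\nu.$$

Consequently the $r_j$ have poles of order at most $M-\kappa\nu$. Each $t^Mr_j$ is therefore holomorphic and vanishes at zero.

*Truncation.* By (3.3),

$$\begin{aligned}\Psi_{I,t}+t^{2M}\Phi+\sum_it^{2M}\sigma_iQ_i^t={}&t^{2M}\sigma_0+\sum_j\Big(\psi_j+\tfrac12t^{2M}r_j\Big)^2\\&+t^{2M}\Big[U-\tfrac14\sum_j(t^Mr_j)^2\Big].\end{aligned}$$

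The bracket has an analytic Gram matrix that is positive definite at zero, and hence an analytic Cholesky factor. So the right-hand side and each $t^{2M}\sigma_i$ are sums of squares of forms whose coefficients are real analytic at $t=0$. Replace each of these forms by its Taylor polynomial of degree $2M$ in $t$. This gives the congruence in (3.4). □

The supremum in (3.4) is not asserted to be attained, and we claim no Slater condition for it. To compute a minimizer, we instead give $t$ a numerical value and use $\Psi_{I,t}$ as a penalty.

Let $\delta,\mu,t,\rho$ be positive rational numbers, and put

$$h=\|u\|^{2p}\|w\|^2,\qquad G_i=Q_i-\delta h,\qquad \widetilde Q_0=Q_0+\|u\|^{2p}z\sum_{j=0}^n\mu^{j+1}w_j.$$

The variables are real linear functionals $L_I$ on $P_{2d}$, one for each $I\in\mathcal I$. For $\varphi\in P_{(0,2p,2)}$, write $\langle\varphi\rangle=\sum_IL_I(W\varphi)$, and let $\Pi=\sum_IL_I(\Psi_{I,t})$. The second SDO problem is

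$$\begin{aligned}\min\quad&\langle\widetilde Q_0\rangle+\rho\,\Pi\\ &\langle Q_1\rangle=1,\\ &L_I(a^2)\ge0\qquad(I\in\mathcal I,\ a\in P_d),\\ &L_I(a^2G_i)\le0\qquad(I\in\mathcal I,\ i\in\mathcal C,\ a\in P_{d_0}).\end{aligned} \tag{3.5}$$

The last two lines are linear matrix inequalities of order at most $\nu$. The dual problem is

$$\begin{aligned}\max\quad&\gamma\\ &W(\widetilde Q_0-\gamma Q_1)+\rho\Psi_{I,t}+\sum_{i\in\mathcal C}\sigma_{I,i}G_i=\sigma_{I,0}\qquad(I\in\mathcal I),\end{aligned} \tag{3.6}$$

where $\sigma_{I,0}$ and $\sigma_{I,i}$ are sums of squares of forms in $P_d$ and $P_{d_0}$, respectively.

**Theorem 3.3.** *Fix $k$ and $\ell$. Given rational data satisfying (A1)–(A3) and $\varepsilon=2^{-N}$ with $N\in\mathbb N$, one can compute positive rational numbers $\delta,\mu,\eta,t,\rho$ with the following properties.*

1. *Problems (3.5) and (3.6) are strictly feasible. Hence both have optimal solutions and there is no duality gap.*
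2. *There is a global minimizer $x^*$ of (P) such that every $\eta$-optimal feasible solution of (3.5) satisfies $\|\hat x-x^*\|\le\varepsilon$, where*
$$\hat x_j=\frac{\langle\|u\|^{2p}zy_j\rangle}{\langle\|u\|^{2p}z^2\rangle},\qquad j=1,\dots,n.$$

*The parameters, such a solution, and $\hat x$ can be computed in the Turing model in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Call a positive number *moderate* if it lies between $2^{-P}$ and $2^P$, where $P$ is a polynomial in the input length and $\log(1/\varepsilon)$ that depends only on $k,\ell$. Each parameter only has to be small or large enough relative to moderate bounds obtained before it. It can therefore be computed from a fixed polynomial $P$. The other objects below are used only in the analysis.

We use the standard bounds for polynomials and heights [2, Chapter 10], [6, Chapter 1]. If an integer polynomial in one or two variables has polynomial degree and bit size, so do its factors. In one variable, its nonzero roots and the differences of its distinct roots have moderate modulus. A sum, product or quotient of two such roots is again a root of such a polynomial.

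*Step 1: real branches.* Fix $I$ and take $b,\Delta$ from Lemma 2.3. If $D=0$, there is nothing to do in this step. Let $\mathcal Q$ consist of the monomials of $P_{2d}$ and the forms $WQ_i$, $Wh$ and $W\|u\|^{2p}zw_j$.

In a monomial basis of $R_d$, multiplication by $q/b$, $q\in\mathcal Q$, has a matrix over $\mathbb Q(t)$. Its entries have polynomial degree and bit size, by Cramer's rule. Let $\Theta(t,X)\in\mathbb Z[t][X]$ be the primitive squarefree part of the product of the characteristic polynomials of these matrices.

Choose a moderate $t_0<1$ below all positive roots of $\Delta$, of the minors used for the basis and the matrices, and of the leading coefficient and discriminant of $\Theta$. On $(0,t_0]$ the roots of $\Theta(t,\cdot)$ are simple and continuous, and each is real either everywhere or nowhere. The spectral projectors of our commuting matrices are then continuous, so their products have constant rank. It follows that the joint eigenvalues, and hence the points of $Z_I(t)$, move along continuous branches. Each branch is real either everywhere or nowhere.

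On a real branch, the value $X(t)$ of any $q/b$, $q\in\mathcal Q$, is bounded in modulus by a moderate number, since $b\ge\sum_\alpha\xi^{2\alpha}$. Thus $|\Theta(0,X(t))|\le Ct$ with $C$ moderate. The polynomial $\Theta(0,\cdot)$ is nonzero and has integer coefficients. If $Ct<1$, then $X(t)$ is therefore within $(Ct)^{1/\deg_X\Theta}$ of one of its roots.

Decrease $t_0$, keeping it moderate, until this distance is less than a third of the separation of those roots. By continuity the root is then the same for all $t\in(0,t_0]$. So every real branch converges as $t\downarrow0$, and any moderate accuracy is reached at a moderate $t$.

At a normalized real point, $q=(q/b)/(Wh/b)$, and $Wh/b$ is moderate. Hence the same convergence statement holds for the values of the forms $q$ themselves. Their limits are roots of integer polynomials of polynomial degree and bit size.

*Step 2: the parameters.* Consider the real branches for all $I$. Call a branch, its points and its limit *good* if the $(u,w)$-part of the limit is feasible for (2.1), and *bad* otherwise. By Lemma 2.1, some good limit is optimal. By Step 1 there is a moderate $\delta<1$ such that

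- at each bad limit, $Q_i\ge3\delta$ for some $i\in\mathcal C$;
- at each good limit, $Q_1\ge2\delta$ and $z^2\ge2\delta Q_1$.

At the good limits, consider the vectors $(Q_0,zw_0,\dots,zw_n)/Q_1$. Their entries are bounded in modulus by a moderate number, and two entries are either equal or differ by a moderate amount. Hence, for a sufficiently small moderate $\mu$, minimizing $\widetilde Q_0/Q_1$ over the good limits is the same as minimizing this vector lexicographically.

Let $\tilde v$ be the minimum of $\widetilde Q_0/Q_1$ over the good limits. The vector determines $y/z$, so all minimizing limits give the same point $x^*$, which is a global minimizer of (P). At the other good limits, $\widetilde Q_0/Q_1$ exceeds $\tilde v$ by a moderate amount.

Put $\varphi_0=\|u\|^{2p}\|y-zx^*\|^2$. Since $\|x^*\|$ has a moderate upper bound, we can decrease $\delta$ so that $\widetilde Q_0-\tilde vQ_1\ge\delta\varphi_0$ at all good limits. Set $\eta=\delta^2\varepsilon^2/6$ and

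$$\varphi_1=\widetilde Q_0-(\tilde v-\eta)Q_1-\delta\varphi_0,\qquad \varphi_2=Q_1-\delta h,\qquad \varphi_3=\|u\|^{2p}z^2-\delta Q_1.$$

These three forms are at least $2\eta\delta$ at every good limit. By Step 1 we can fix a moderate $t\le t_0$, equal to a power of two, such that

- at all good points, $\varphi_1,\varphi_2,\varphi_3\ge\eta\delta$ and every $G_i\le-\delta/2$;
- at each bad point, some $G_i\ge\delta$;
- at some good point $\xi^*$, we have $\widetilde Q_0/Q_1\le\tilde v+\eta$.

*Step 3: certificates.* We claim that there is a moderate $\rho_0$ such that, for every $I$ and every $\varphi\in\{\varphi_1,\varphi_2,\varphi_3\}$,

$$W\varphi+\rho_0\Psi_{I,t}+\sum_{i\in\mathcal C}\sigma_iG_i\quad\text{has a positive definite Gram matrix} \tag{3.7}$$

for suitable sums of squares $\sigma_i$.

Let $U\in P_{2d}$ have Gram matrix equal to $\eta\delta/2$ times the identity plus a random symmetric matrix. The entries of the latter on and above the diagonal are independent and uniform in $[-\eta\delta/(4\nu),\,\eta\delta/(4\nu)]$. The eigenvalues of this Gram matrix lie in $[\eta\delta/4,\,3\eta\delta/4]$. Put $\phi=W\varphi-U$ and $\theta=\phi/b$. At normalized real points $\sum_\alpha\xi^{2\alpha}\le Wh=1$, so $\theta$ is positive and moderate at the good points.

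For two distinct points of $Z_I(t)$, some monomial $q$ gives distinct values of $q/b$. These are roots of $\Theta(t,\cdot)$, so they differ by at least a moderate number $\iota$. Condition on all random entries except one that contributes to $q$. The probability that the two values of $\theta$ are within $\omega$ of each other is then at most $4\nu\omega/(\iota\eta\delta)$. There are at most $\nu^2$ pairs of points. We can thus fix $U$ so that the values of $\theta$ at distinct points are separated by a moderate $\omega$. Applied to conjugate points, this gives $|\operatorname{Im}\theta|\ge\omega/2$ at nonreal points.

Assign to each bad point an index $i$ with $G_i\ge\delta$. Choose $S_i$ by Lagrange interpolation so that $S_i(\theta)$ equals a constant $A$ at the points assigned to $i$ and vanishes at the other points. A moderate $A$ makes $\theta'\ge1$ at all bad points, while $\theta'=\theta$ at the other points. So the values of $\theta'$ are at distance at least $2\omega'$ from $(-\infty,0]$, for a moderate $\omega'$.

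In (3.2), integrate over the boundary of the union of the discs of radius $\omega'$ about these values. On this contour $|\chi|\ge(\omega')^D$. Hence the coefficients of $S_0$, like those of the $S_i$, have a moderate upper bound in modulus. The coefficient matrices of (3.1) and (3.3) are now rational and have polynomial bit size. Cramer's rule gives a bound of the same kind for the $T_q$ and the $r_j$.

By (3.3), the form in (3.7) equals

$$\sigma_0+\rho_0\sum_j\Big(\psi_j+\frac{r_j}{2\rho_0}\Big)^2+\Big[U-\frac1{4\rho_0}\sum_jr_j^2\Big].$$

For a sufficiently large moderate $\rho_0$, the bracket has a positive definite Gram matrix. This proves the claim. Set $\rho=\rho_0(1+1/\eta)$.

*Step 4: recovery of the minimizer.* Use evaluation at $\xi^*$, divided by $Q_1(\xi^*)$, for the corresponding $L_I$, and zero for the others. This is feasible for (3.5), so the optimal value is at most $\tilde v+\eta$.

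Now take any $\eta$-optimal feasible solution. Its objective value is at most $\tilde v+2\eta$. Applying the $L_I$ to (3.7) and summing gives

$$\langle\varphi_j\rangle+\rho_0\Pi\ge0,\qquad j=1,2,3.$$

The case $j=1$ yields

$$\delta\langle\varphi_0\rangle+\rho_0\Pi/\eta\le3\eta.$$

Both terms on the left are nonnegative, so $\rho_0\Pi\le3\eta^2\le\delta/2$. The cases $j=2,3$ now give

$$\langle h\rangle\le2/\delta,\qquad\langle\|u\|^{2p}z^2\rangle\ge\delta/2.$$

The matrix $\langle\|u\|^{2p}ww^T\rangle$ is positive semidefinite. By the Cauchy–Schwarz inequality,

$$\|\hat x-x^*\|^2\le\frac{\langle\varphi_0\rangle}{\langle\|u\|^{2p}z^2\rangle}\le\frac{6\eta}{\delta^2}=\varepsilon^2.$$

*Step 5: strict feasibility and running time.* Add the sum of squares $\delta W\varphi_0+(\rho-\rho_0)\Psi_{I,t}$ to (3.7) for $\varphi_1$. This gives a solution of (3.6) with $\gamma=\tilde v-\eta$ in which each $\sigma_{I,0}$ has a positive definite Gram matrix. Adding a small multiple of the identity to the other Gram matrices preserves this property. So (3.6) is strictly feasible.

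At $\xi^*$ we have $G_i\le-\delta/2$ and $Q_1\ge\delta$. Near its $(u,w)$-part there is therefore a full-dimensional box, with rational vertices of polynomial bit size, on which all $G_i<0$ and $Q_1>0$. Let $L_I$ be integration over $[0,1]^{|I|+2}$ times this box, and rescale so that $\langle Q_1\rangle=1$. This is strictly feasible for (3.5). Its matrices are definite and rational with polynomial bit size, so their eigenvalues have moderate modulus. Thus the feasible set contains a ball of moderate radius in the hyperplane $\langle Q_1\rangle=1$, centered at a point of moderate norm.

The quantity $\langle h\rangle$ bounds the traces of all the matrices $\big(L_I(\xi^{\alpha+\beta})\big)$. Add a constraint $\langle h\rangle\le R$, with a moderate $R\ge2/\delta$ large enough to keep this ball. By Step 4, no optimal solution is lost.

The resulting convex body has known moderate inner and outer radii. Symmetric Gaussian elimination gives an exact separation oracle for it in polynomial time. Under these conditions the ellipsoid method, with bisection on the objective, finds a feasible $\eta$-optimal rational point in polynomial time [12, Section 3.2]. The center of the inner ball need not be known. □

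## 4. Conclusions

Under (A1)–(A3), a sum of quadratic ratios has an exact SDO formulation whose size is polynomial for fixed $k$ and $\ell$, however many ratios and constraints are present. For rational data, one strictly feasible SDO problem then locates a global minimizer to any accuracy in polynomial time. The computed point need not itself be feasible, since $F$ may contain no rational point.

Neither parameter can be left unrestricted in Theorem 3.3 unless $\mathrm P=\mathrm{NP}$. For an integer vector $a$, the problem

$$\min_{\|x\|^2\le n}\ (a^Tx)^2+\sum_{j=1}^n\frac1{1+x_j^2}$$

has $\ell=1$. Its objective is at least $n/2$, with equality exactly at the vectors $x\in\{\pm1\}^n$ with $a^Tx=0$. Rounding an approximate minimizer would thus solve the partition problem. For $k=1$, the same argument applies to minimizing $(a^Tx)^2-\|x\|^2$ subject to $\|x\|^2\le n$ and $x_j^2\le1$ for all $j$.

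The exponents in our size bounds are large, and for $p=m=1$ the relaxation of [20] is far smaller. We do not know whether problems such as (1.1) have exact formulations of practical size.

## References

1. S. Basu, D. V. Pasechnik, M.-F. Roy, Computing the Betti numbers of semi-algebraic sets defined by partly quadratic systems of polynomials, *Journal of Algebra*, **321**, (2009), 2206-2229.
2. S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
3. A. Beck, M. Teboulle, A convex optimization approach for minimizing the ratio of indefinite quadratic functions over an ellipsoid, *Mathematical Programming*, **118**, (2009), 13-35.
4. D. Bienstock, A note on polynomial solvability of the CDT problem, *SIAM Journal on Optimization*, **26**, (2016), 488-498.
5. D. Bienstock, A. Michalka, Polynomial solvability of variants of the trust-region subproblem, *Proceedings of SODA*, (2014), 380-390.
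6. E. Bombieri, W. Gubler, *Heights in Diophantine Geometry*, Cambridge University Press, 2006.
7. J.-P. Chancelier, M. De Lara, Conditional infimum, hidden convexity and S-procedure, arXiv:2609.24661, 2026.
8. J. Demmel, J. Nie, V. Powers, Representations of positive polynomials on noncompact semialgebraic sets via KKT ideals, *Journal of Pure and Applied Algebra*, **209**, (2007), 189-200.
9. J.-C. Faugère, M. Safey El Din, P.-J. Spaenlehauer, Critical points and Gröbner bases: the unmixed case, arXiv:1202.0179, 2012.
10. I. M. Gelfand, M. M. Kapranov, A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser, 1994.
11. D. Grigoriev, D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Computational Complexity*, **14**, (2005), 20-52.
12. M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
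13. R. Hartshorne, *Algebraic Geometry*, Springer, 1977.
14. Z. Hua, Z. Qu, Exactness and effective degree bound of Lasserre's relaxation for polynomial optimization over finite variety, arXiv:2110.13766, 2021.
15. G. Jeronimo, D. Perrucci, E. Tsigaridas, On the minimum of a polynomial function on a basic closed semialgebraic set and applications, *SIAM Journal on Optimization*, **23**, (2013), 241-255.
16. F. Kılınç-Karzan, A. L. Wang, Exactness in SDP relaxations of QCQPs: theory and applications, arXiv:2107.06885, 2021.
17. N. H. A. Mai, Complexity for exact polynomial optimization strengthened with Fritz John conditions, arXiv:2205.11797, 2022.
18. V.-B. Nguyen, R.-L. Sheu, Y. Xia, An SDP approach for solving quadratic fractional programming problems, arXiv:1402.4198, 2014.
19. J. Nie, An exact Jacobian SDP relaxation for polynomial optimization, *Mathematical Programming*, **137**, (2013), 225-255.
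20. M. Salahi, S. Fallahi, A semidefinite optimization approach to quadratic fractional optimization with a strictly convex quadratic constraint, *Iranian Journal of Mathematical Sciences and Informatics*, **9**(2), (2014), 65-71.
21. Y. Xia, A survey of hidden convex optimization, arXiv:1902.10921, 2019.
22. B. Yang, K. Anstreicher, S. Burer, Quadratic programs with hollows, *Mathematical Programming*, **170**, (2018), 541-553.
23. L.-H. Zhang, On optimizing the sum of the Rayleigh quotient and the generalized Rayleigh quotient on the unit sphere, *Computational Optimization and Applications*, **54**, (2013), 111-139.
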